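\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mult}{mult}

\title{A least-squares proof of two-level convergence for LS-AMG-DD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares algebraic-multigrid domain-decomposition (LS-AMG-DD) method solves symmetric positive definite systems with $A=G^\top G$, using a coarse space of local eigenvectors. Krzysik, Southworth, and Al Daas proved that this space has a weak approximation property in the block-Jacobi norm, with constant at most the largest discarded eigenvalue. They deduced a convergence bound for the two-level cycle with an exact coarse solve and any smoother that contracts the energy norm. We give a shorter, self-contained proof of both results, with the same hypotheses and constants. It rests on an explicit factorization of the discarded modes through a weighted copy of $G$, verified by three matrix products. The factorization shows that the error left by coarse-grid correction solves a least-squares problem, which gives the convergence bound. Its transpose gives the approximation property. The proof needs no local inequalities, no minimization property of Schur complements, and no appeal to sharp two-level theory.
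\end{abstract}

\noindent\textbf{Key words.} Algebraic multigrid, spectral coarse spaces, least squares, weak approximation property, two-level convergence

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65N55

\section{Introduction}

Local eigenvalue problems are a well-established source of coarse spaces for symmetric positive definite (SPD) systems, both in algebraic multigrid (AMG) \cite{chartier,brezina,xz} and in domain decomposition (DD) \cite{geneo}. Each subdomain keeps the modes that lie beyond a threshold, and the task of the theory is to show that this local threshold controls the global iteration.

The LS-AMG-DD solver of Southworth, Al Daas, Wimmer, and Threlfall \cite{lsamgdd} is a method of this kind for matrices given in Gram form, $A=G^\top G$. Its two-level theory is due to Krzysik, Southworth, and Al Daas \cite{ksa}. Let $\tau_{\max}$ be the largest local eigenvalue whose mode is discarded, and let $J$ be the block diagonal of $A$ over the aggregates. Their main result \cite[Thms.~3.7 and 3.8]{ksa} is that the coarse space has a weak approximation property (WAP) in the $J$-norm with constant $\tau_{\max}$, and that
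\[
K_{\rm TG}\le \lambda_{\max}(J^{-1}\widetilde M)\,\tau_{\max},
\qquad
\|E_{\rm TG}\|_A\le 1-\frac{1}{\lambda_{\max}(J^{-1}\widetilde M)\,\tau_{\max}} .
\]
Here $E_{\rm TG}$ is the error propagator of the V(1,1) cycle with an exact coarse solve, and $K_{\rm TG}$ is the two-level constant. The smoother $M$ may be nonsymmetric, but must satisfy $\|I-M^{-1}A\|_A<1$, and $\widetilde M$ is its symmetrization.

The proof in \cite{ksa} follows the usual local-to-global pattern \cite{xz}, of which a particularly compact instance appears in \cite{zfc}. One projects an arbitrary vector onto the retained modes, estimates the remainder on each subdomain, and sums to obtain a WAP. The WAP is then converted into a convergence rate. This is done either by the sharp identity of Falgout, Vassilevski, and Zikatanov \cite{fvz}, or by the classical argument of \cite{rs}, as presented in \cite[Sec.~2.1]{bmss}.

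Here we replace the local estimates by an identity. Let $H$ be the weighted copy of $G$ formed during setup, for which $A=H^\top H$. Let the columns of $F$ be the discarded modes, normalized in the $J$-norm. We write down a matrix $Q$ with
\[
JF=H^\top Q,\qquad \|Q\|_2^2=\tau_{\max}.
\]
The WAP and the convergence bound each follow from this in a few lines, and neither is needed to prove the other. The theorems belong to \cite{ksa}; our contribution is the proof. Bounding a quadratic form by exhibiting such a factor is an idea from support theory \cite{bh}, and bounding an error by a lifting of its residual goes back to Prager and Synge \cite{ps}.

Section~\ref{sec:prelim} defines the method and the quantities to be estimated. Section~\ref{sec:theory} contains the proof. Section~\ref{sec:comparison} compares it with earlier arguments, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
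\label{sec:prelim}

\subsection{Background on LS-AMG-DD}

We recall the construction as it is given in \cite[Sec.~2.1]{ksa}. Let $A=G^\top G\in\mathbb R^{n\times n}$ be SPD, where $G$ has no zero row. Let the aggregates $\omega_1,\dots,\omega_{n_{\rm agg}}$ partition $\{1,\dots,n\}$, and write $R_X$ for restriction to an index set $X$. The block-Jacobi matrix, called $M_{\omega{\rm J}}$ in \cite{ksa}, is the SPD matrix
\[
J:=\sum_i R_{\omega_i}^\top A_iR_{\omega_i},
\qquad
A_i:=R_{\omega_i}AR_{\omega_i}^\top .
\]

A row of $G$ \emph{touches} $\omega_i$ if it has a nonzero entry in a column belonging to $\omega_i$. Let $\mult(j)$ count the aggregates touched by row $j$. Form $H_i$ from the rows $j$ that touch $\omega_i$, each divided by $\sqrt{\mult(j)}$. The interface $\Gamma_i$ indexes the nonzero columns of $H_i$ outside $\omega_i$. Denoting the two column blocks of $H_i$ by $H_{\omega_i}$ and $H_{\Gamma_i}$, we have
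\begin{equation}
\label{eq:H}
H_i=H_{\omega_i}R_{\omega_i}+H_{\Gamma_i}R_{\Gamma_i},
\qquad
H:=\begin{bmatrix}H_1\\ \vdots\\ H_{n_{\rm agg}}\end{bmatrix},
\qquad
H^\top H=A .
\end{equation}
The last equality holds because row $j$ of $G$ occurs $\mult(j)$ times in $H$, with squared weight $1/\mult(j)$.

\subsubsection{Local eigenvalue problems and interpolation}

The local eigenproblem is $A_i\varphi=\lambda\widetilde S_i\varphi$, where $\widetilde S_i$ is the Schur complement onto $\omega_i$ of the Gram matrix of $[H_{\omega_i}\ H_{\Gamma_i}]$. Written out, this definition is
\begin{equation}
\label{eq:S}
\widetilde S_i=H_{\omega_i}^\top N_iH_{\omega_i},
\qquad
N_i:=I-H_{\Gamma_i}(H_{\Gamma_i}^\top H_{\Gamma_i})^\dagger H_{\Gamma_i}^\top .
\end{equation}
Here $\dagger$ is the Moore--Penrose inverse, so $N_i$ is the orthogonal projector onto $\ker(H_{\Gamma_i}^\top)$, with $N_i=I$ if $\Gamma_i$ is empty. Thus $A_i^{-1}\widetilde S_i$ is self-adjoint and positive semidefinite in the $A_i$-inner product, and its eigenspaces split $\mathbb R^{|\omega_i|}$ $A_i$-orthogonally. We label its eigenvalues $1/\lambda$ with $\lambda\in(0,\infty]$, so that $\lambda=\infty$ corresponds to $\ker(\widetilde S_i)$.

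\begin{definition}[Interpolation]
\label{def:P}
Fix a finite threshold $\tau_{\rm cut}\ge1$. Let the columns of $Z_i$ be a basis for the sum of the eigenspaces with $\lambda>\tau_{\rm cut}$, including $\lambda=\infty$, and set
\[
P:=\bigl[R_{\omega_1}^\top Z_1\ \cdots\ R_{\omega_{n_{\rm agg}}}^\top Z_{n_{\rm agg}}\bigr].
\]
The modes with $\lambda\le\tau_{\rm cut}$ are \emph{discarded}, and $\tau_{\max}\le\tau_{\rm cut}$ is the largest discarded eigenvalue over all aggregates.
\end{definition}

We assume that at least one mode is discarded; otherwise $P$ is invertible and the coarse solve is a direct solve. Let the columns of $\Phi_i$ (possibly none) be an $A_i$-orthonormal eigenbasis of the discarded modes on $\omega_i$. With their eigenvalues in the diagonal matrix $\Lambda_i$,
\begin{equation}
\label{eq:eig}
A_i\Phi_i=\widetilde S_i\Phi_i\Lambda_i,
\qquad
\Phi_i^\top A_i\Phi_i=I .
\end{equation}
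Assemble $F:=[R_{\omega_1}^\top\Phi_1\ \cdots\ R_{\omega_{n_{\rm agg}}}^\top\Phi_{n_{\rm agg}}]$ in the same way as $P$. The aggregates are disjoint and the local splittings are orthogonal, so
\begin{equation}
\label{eq:PF}
[P\ \ F]\ \text{is invertible},
\qquad
F^\top JP=0,
\qquad
F^\top JF=I .
\end{equation}

\subsection{Background on two-level convergence}

For SPD $X$, write $\|v\|_X^2:=v^\top Xv$, and let $\Pi_X$ be the $X$-orthogonal projector onto $\range(P)$. Given a nonsingular smoother $M$ with $\|I-M^{-1}A\|_A<1$, the V(1,1) cycle has error propagator
\[
E_{\rm TG}:=T(I-\Pi_A)T^*,
\qquad
T:=I-M^{-\top}A,
\qquad
T^*=I-M^{-1}A ,
\]
where $*$ denotes the adjoint in the $A$-inner product. For an error $e$ with residual $r=Ae$, expanding the square gives
\begin{equation}
\label{eq:smooth}
\|Te\|_A^2
=\|e\|_A^2-r^\top M^{-1}(M+M^\top-A)M^{-\top}r .
\end{equation}
Since $\|T\|_A=\|T^*\|_A<1$, the subtracted term is positive for $r\neq0$. Hence the symmetrized smoother $\widetilde M:=M^\top(M+M^\top-A)^{-1}M$ exists and is SPD, and the subtracted term equals $\|r\|_{\widetilde M^{-1}}^2$.

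\begin{definition}[Approximation constants]
For SPD $X$, the WAP constant in the $X$-norm is
\[
\mathcal W_X:=\max_{v\neq0}\ \min_c\ \frac{\|v-Pc\|_X^2}{\|v\|_A^2}
=\max_{v\neq0}\frac{\|(I-\Pi_X)v\|_X^2}{\|v\|_A^2}.
\]
The two-level constant is $K_{\rm TG}:=\mathcal W_{\widetilde M}$.
\end{definition}

\section{General two-level theory}
\label{sec:theory}

Section~\ref{sec:factor} establishes the factorization. Its transpose gives the WAP in Section~\ref{sec:wap}, and in Section~\ref{sec:conv} we apply it to the residual left by coarse-grid correction.

\subsection{A factorization of the discarded modes}
\label{sec:factor}

\begin{lemma}[Factorization]
\label{lem:Q}
There is a matrix $Q$ with $H^\top Q=JF$ and $Q^\top Q=\diag(\Lambda_1,\dots,\Lambda_{n_{\rm agg}})$. In particular, $\|Q\|_2^2=\tau_{\max}$.
\end{lemma}

\begin{proof}
Set $Q_i:=N_iH_{\omega_i}\Phi_i\Lambda_i$. By \eqref{eq:S} and \eqref{eq:eig},
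\[
H_{\Gamma_i}^\top Q_i=0,
\qquad
H_{\omega_i}^\top Q_i=\widetilde S_i\Phi_i\Lambda_i=A_i\Phi_i,
\qquad
Q_i^\top Q_i=\Lambda_i\Phi_i^\top\widetilde S_i\Phi_i\Lambda_i=\Lambda_i .
\]
By \eqref{eq:H}, the first two equalities give $H_i^\top Q_i=R_{\omega_i}^\top A_i\Phi_i=JR_{\omega_i}^\top\Phi_i$. Take for $Q$ the block-diagonal matrix with blocks $Q_i$.
\end{proof}

\subsection{A weak approximation property in the block-Jacobi norm}
\label{sec:wap}

\begin{theorem}[Block-Jacobi WAP; {\cite[Thm.~3.7]{ksa}}]
\label{thm:wap}
With $P$ and $\tau_{\max}$ as in Definition~\ref{def:P}, every $v\in\mathbb R^n$ satisfies $\|(I-\Pi_J)v\|_J^2\le\tau_{\max}\|v\|_A^2$. Equivalently, $\mathcal W_J\le\tau_{\max}$.
\end{theorem}

\begin{proof}
Write $v=Pc+Fx$. By \eqref{eq:PF}, $(I-\Pi_J)v=Fx$ and $x=F^\top Jv$. By Lemma~\ref{lem:Q}, $F^\top J=Q^\top H$, so
\[
\|(I-\Pi_J)v\|_J^2=\|x\|_2^2=\|Q^\top Hv\|_2^2\le\tau_{\max}\|Hv\|_2^2=\tau_{\max}\|v\|_A^2 .
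\qedhere
\]
\end{proof}

\begin{remark}[The case of equality]
The display contains only one inequality, so it also identifies the extremal vectors. Equality holds exactly when $Hv$ lies in the top eigenspace of $QQ^\top$. This is the span of the columns of $Q$ that belong to the eigenvalue $\tau_{\max}$.
\end{remark}

\subsection{General two-level convergence}
\label{sec:conv}

\begin{theorem}[Error propagator bound; {\cite[Thm.~3.8]{ksa}}]
\label{thm:main}
Let $P$ and $\tau_{\max}$ be as in Definition~\ref{def:P}. Suppose that $\|I-M^{-1}A\|_A<1$, and put $\eta:=\lambda_{\max}(J^{-1}\widetilde M)$. Then
\[
K_{\rm TG}\le\eta\,\tau_{\max}
\qquad\text{and}\qquad
\|E_{\rm TG}\|_A\le1-\frac1{\eta\,\tau_{\max}} .
\]
\end{theorem}

\begin{proof}
By the definition of $\eta$, we have $\widetilde M\preceq\eta J$, and therefore $J^{-1}\preceq\eta\widetilde M^{-1}$. The first of these and Theorem~\ref{thm:wap} give $K_{\rm TG}\le\eta\,\mathcal W_J\le\eta\,\tau_{\max}$.

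Now let $e\neq0$ lie in $\range(I-\Pi_A)$, so that $r:=Ae$ satisfies $P^\top r=0$. Then $J^{-1}r$ is $J$-orthogonal to $\range(P)$. By \eqref{eq:PF}, $r=JFy$ for some $y$, and $\|y\|_2=\|r\|_{J^{-1}}$. Lemma~\ref{lem:Q} turns the equation $Ae=JFy$ into
\[
H^\top He=H^\top Qy .
\]
These are the normal equations of the least-squares problem $He\approx Qy$. Thus $He$ is an orthogonal projection of $Qy$, and
\begin{equation}
\label{eq:chain}
\|e\|_A^2=\|He\|_2^2
\le\|Qy\|_2^2
\le\tau_{\max}\|r\|_{J^{-1}}^2
\le\eta\,\tau_{\max}\|r\|_{\widetilde M^{-1}}^2 .
\end{equation}
Substituting in \eqref{eq:smooth} gives $\|Te\|_A^2\le\bigl(1-1/(\eta\,\tau_{\max})\bigr)\|e\|_A^2$. Finally, $I-\Pi_A$ is an $A$-orthogonal projector, so $E_{\rm TG}=CC^*$ with $C:=T(I-\Pi_A)$, and
\[
\|E_{\rm TG}\|_A=\|C\|_A^2
=\max_{0\neq e\in\range(I-\Pi_A)}\frac{\|Te\|_A^2}{\|e\|_A^2}
\le1-\frac1{\eta\,\tau_{\max}} .
\qedhere
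\]
\end{proof}

\begin{corollary}[Condition-number bound]
Under the hypotheses of Theorem~\ref{thm:main}, the preconditioner defined by $E_{\rm TG}=I-B_{\rm TG}^{-1}A$ satisfies $\kappa(B_{\rm TG}^{-1}A)\le\eta\,\tau_{\max}$, where $\kappa$ is the ratio of the extreme eigenvalues.
\end{corollary}

\begin{proof}
The eigenvalues of $E_{\rm TG}=CC^*$ lie in $[0,\|E_{\rm TG}\|_A]$, so those of $B_{\rm TG}^{-1}A$ lie in $[1/(\eta\,\tau_{\max}),1]$.
\end{proof}

\section{Comparison with earlier arguments}
\label{sec:comparison}

This section identifies which steps of the known proofs have been removed, and which ideas have been borrowed.

\paragraph{The original proof.}
In \cite{ksa}, the two theorems rest on six lemmas and on the identity $\|E_{\rm TG}\|_A=1-1/K_{\rm TG}$, which is quoted from \cite{fvz}. The proof above uses one lemma and quotes nothing beyond elementary linear algebra. It neither uses nor reproves that identity. Formula \eqref{eq:S}, which only expands a definition, also appears in \cite[Lem.~3.6]{ksa}. The substance of that lemma, the minimization property of $\widetilde S_i$, is not needed here.

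\paragraph{The shortest local-to-global proof.}
Much of the length of \cite{ksa} can be saved without changing its method, so a fairer comparison is with the shortest earlier route known to us. It combines the summation argument of \cite{xz} and \cite[Thm.~4]{zfc} with the Cauchy--Schwarz argument of \cite{rs} and \cite[Sec.~2.1]{bmss}. Related aggregate-wise estimates appear in \cite{nn,brezina}. For LS-AMG-DD, with $v_i:=R_{\omega_i}v$ and $d_i$ its discarded part, this route begins with
\[
\sum_i\|d_i\|_{A_i}^2
\le\tau_{\max}\sum_i\|d_i\|_{\widetilde S_i}^2
\le\tau_{\max}\sum_i\|v_i\|_{\widetilde S_i}^2
\le\tau_{\max}\sum_i\|H_iv\|_2^2 .
\]
Each inequality has its own justification. The first is the cutoff, the second is the $\widetilde S_i$-orthogonality of retained and discarded modes, and the third is the minimization property of the Schur complement. A fourth inequality converts this WAP into a residual bound, and a fifth changes the metric.

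In our proof, the three local estimates are replaced by the three products in Lemma~\ref{lem:Q}, which hold with equality. The energies of the retained modes never enter, and the infinite eigenvalues need no separate treatment. There is also no WAP to convert, since the factorization applies to the residual directly. The contraction bound takes just the three inequalities in \eqref{eq:chain}: a projection does not increase length, discarded eigenvalues are at most $\tau_{\max}$, and $\eta$ compares the two metrics. The last step, from \eqref{eq:chain} to $\|E_{\rm TG}\|_A$, is the classical smoothing argument \cite{rs,bmss}, used without change.

\paragraph{Support theory and residual liftings.}
The symmetric product support lemma of Boman and Hendrickson \cite{bh} bounds $UU^\top$ by $\|W\|_2^2\,VV^\top$ whenever $U=VW$. The inequality in Theorem~\ref{thm:wap} is its instance $(U,V,W)=(JF,H^\top,Q)$. Chen, Gilbert, and Toledo \cite{cgt} observed that splitting arguments in support theory can be read as bounds on such a factor $W$.

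The first inequality in \eqref{eq:chain} is a discrete form of the hypercircle principle \cite{ps}, which W.~Xu and Zikatanov \cite{wxz} used to assess aggregations of graphs. Solving local semidefinite problems for a residual orthogonal to the coarse space is also the mechanism of balancing DD \cite{mandel}. What we add is the observation that the LS-AMG-DD eigenproblems already supply the factor $Q$, with orthogonal columns and with squared norm exactly $\tau_{\max}$.

\section{Conclusion}
\label{sec:conclusion}

For SPD matrices in Gram form, the block-Jacobi approximation property of LS-AMG-DD follows from the identity $JF=H^\top Q$. So does the two-level bound of \cite{ksa}, for an exact coarse solve and a smoother that contracts the $A$-norm. The hypotheses and constants are unchanged, so the estimates of $\lambda_{\max}(J^{-1}\widetilde M)$ given in \cite{ksa} for particular smoothers can be inserted as before.

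\end{document}
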